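# VARIABLE SELECTION WITH MISSING DATA WHEN THE INFORMATION MATRIX MAY BE SINGULAR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Garcia, Ibrahim and Zhu (2010) established oracle properties for penalized likelihood with missing data, and chose the penalty by the $\mathrm{IC}_Q$ statistic. We extend this theory to smooth, correctly specified models whose observed information may be singular, as happens with nonignorable missingness, random effects, and latent covariates. In fixed dimension, suppose that the true model is the unique sparsest one generating the observed data. Then the global SCAD maximizer is an oracle estimate with probability tending to one when $\lambda\to0$ and $n\lambda^2/\log n\to\infty$, even if the full model is not identifiable. The logarithm is needed in general, but not for analytic models. For analytic models that are identifiable at the truth, with a regular true submodel and a regular complete-data model, the BIC-type $\mathrm{IC}_Q$ is consistent if and only if the observed information is nonsingular. If its rank is deficient by one and the singularity has order $k$, a charge $c_n=o(n)$ per parameter is consistent if and only if $c_n/n^{1-1/k}\to\infty$. Under nonsingular information we find the limit law of the $\mathrm{IC}_Q$-tuned adaptive LASSO, which can be inefficient. Finally, we give a criterion computed from the solution path alone. In analytic models with a unique sparsest representation, it tunes SCAD to an oracle estimate for every diverging $c_n=o(n)$.

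*Key words and phrases:* $\mathrm{IC}_Q$, identifiability, missing data, oracle property, singular information.

## 1. Introduction

The SCAD penalty (Fan and Li (2001)) and the adaptive LASSO, or ALASSO (Zou (2006)), select variables and estimate their coefficients in one step. Garcia, Ibrahim and Zhu (2010), hereafter GIZ, carried these methods over to regression with missing data. Their Theorem 1 gives root-$n$ consistency, sparsity, and asymptotic normality for suitable penalty sequences. Their Theorem 2 concerns the $\mathrm{IC}_Q$ criterion of Ibrahim, Zhu and Tang (2008). It compares two penalty values at a time, and it excludes overfitting by assuming that certain differences of the EM $Q$-function are $O_p(1)$ or $O_p(n^{1/2})$.

This theory follows Fan and Li (2001), whose argument needs a positive definite information matrix for the full model. With missing data, that requirement often fails precisely at sparse parameter values. A selection model can have singular information when the missingness is in fact ignorable (Lee and Chesher (1986), and Rotnitzky, Cox, Bottai and Robins (2000)). The scale of an absent random effect has score zero, and random effects selection is one of the uses of $\mathrm{IC}_Q$ (Ibrahim, Zhu, Garcia and Guo (2011)). The full model may also fail to be identifiable.

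Much later work has increased the dimension while retaining a curvature condition on models larger than the true one. See Yi and Caramanis (2015), Loh and Wainwright (2017), and Zhao, Yang and Ning (2018) for incomplete data, and Wang, Kim and Li (2013) for penalty selection with complete data.

The results closest to ours concern nonregular models. Shen, Pan and Zhu (2012) recovered the oracle estimate with $L_0$ and truncated $L_1$ methods under a Hellinger separation condition. Jin and Lee (2018) applied an adaptive lasso to a designated subvector at which the information is singular. Yoshida and Yoshida (2024) treated bridge and adaptive lasso penalties in nonidentifiable models, under conditions on the likelihood process that are checked model by model. Liu and Shao (2003) and Watanabe (2009) studied unpenalized likelihood ratios without identifiability. To our knowledge, $\mathrm{IC}_Q$ has not been analyzed under singular information, and the law of the estimate it selects has not been derived even in the regular case.

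This paper has three aims. The first is to prove the SCAD oracle property with no condition on the information of the full model and, for analytic models, over the whole penalty range of Fan and Li (2001). The second is to replace the assumed orders in Theorem 2 of GIZ by an explicit threshold, valid over the entire path, and to show that it is exact for the singularities described above. The third is to give a penalty selection rule that avoids the observed-data likelihood, as $\mathrm{IC}_Q$ does, but is unaffected by singularity.

Section 2 describes the model and the criteria, Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Variable Selection for Possibly Singular Models with Missing Data

### 2.1. Model formulation

Let $D_{c,i}$ and $D_{o,i}$, $i=1,\ldots,n$, be the complete and observed data of independent, identically distributed subjects. The leading case has a response $y$, fully observed covariates $x$, partially observed covariates $z$, and missingness indicators $r$, with complete-data density
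$$f(y|x,z,\beta,\tau)\,f(z|x,\alpha)\,f(r|y,x,z,\xi).$$
Missing responses and latent variables are also allowed. The law of $x$, and an ignorable missingness mechanism, are treated as fixed factors of the density.

Write $\eta\in\Theta\subset R^d$ for the whole parameter and $\beta\in R^p$ for its penalized part, which may include entries of $\alpha$ or $\xi$. The set $\Theta$ is a product of compact intervals, and those for $\beta$ contain zero. The data are generated by $\eta^*\in\Theta$.

Let $\mathcal S(\eta)=\{j:\beta_j\ne0\}$, $\mathcal S_T=\mathcal S(\eta^*)$, and $s=|\mathcal S_T|$, with $1\le s<p$. Let $\beta_{(2)}$ collect the entries of $\beta$ outside $\mathcal S_T$. We call all other coordinates of $\eta$ *free*.

Put $l(\eta)=\log f(D_o|\eta)$, $\ell_n(\eta)=\sum_i\log f(D_{o,i}|\eta)$, $u=\nabla l(\eta^*)$, and $I_o=E(uu^T)$. Let $I_T$ be the submatrix of $I_o$ for the free coordinates. When it is invertible, $J$ denotes $I_T^{-1}$ padded with zeros to size $d\times d$. Finally, set
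$$h^2(\eta)=\int\{f^{1/2}(D_o|\eta)-f^{1/2}(D_o|\eta^*)\}^2,\qquad \Theta_0=\{\eta\in\Theta:h(\eta)=0\}.$$

### 2.2. Penalized likelihood for variable selection

We write $\hat\eta_\lambda$ for a global maximizer over $\Theta$ of
$$P(\eta|\lambda)=\ell_n(\eta)-n\,\mathrm{pen}_\lambda(\eta).\tag{2.1}$$
In particular, $\hat\eta_0$ is a maximum likelihood estimate under the full model. An *oracle estimate* $\hat\eta^{\,o}$ is any maximizer of $\ell_n$ subject to $\beta_{(2)}=0$.

For SCAD, $\mathrm{pen}_\lambda(\eta)=\sum_jp_\lambda(|\beta_j|)$, where $a>2$ and
$$p_\lambda(t)=\begin{cases}\lambda t,&t\le\lambda,\\ (2a\lambda t-t^2-\lambda^2)/\{2(a-1)\},&\lambda<t\le a\lambda,\\ (a+1)\lambda^2/2,&t>a\lambda.\end{cases}$$
The derivative $\partial_\lambda p_\lambda(t)$ lies in $[0,(a+1)\lambda]$ and is $(a+1)$-Lipschitz in $\lambda$.

For ALASSO, $\mathrm{pen}_\lambda(\eta)=\lambda\sum_j|\beta_j|/|\hat\beta_{0j}|^\gamma$ with $\gamma>0$. A coordinate with $\hat\beta_{0j}=0$ is held at zero.

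### 2.3. Penalty selection procedures

Let $Q(\eta|\eta')=\sum_iQ_i(\eta|\eta')$, where $Q_i(\eta|\eta')=E\{\log f(D_{c,i}|\eta)\,|\,D_{o,i},\eta'\}$. For a deterministic charge $c_n>0$ per parameter,
$$\mathrm{IC}_Q(\lambda)=-2Q(\hat\eta_\lambda|\hat\eta_0)+c_n|\mathcal S(\hat\eta_\lambda)|.$$
The BIC-type choice is $c_n=\log n$. Fix $\lambda_{\max}>0$, and let $\hat\eta_Q$ minimize $\mathrm{IC}_Q$ over all maximizers of (2.1) with $0\le\lambda\le\lambda_{\max}$. This set is compact and the criterion is lower semicontinuous, so the minimum is attained. We call $\mathrm{IC}_Q$ *consistent* if $\Pr\{\mathcal S(\hat\eta_Q)=\mathcal S_T\}\to1$.

The purpose of $\mathrm{IC}_Q$ is to avoid evaluating $\ell_n$. The envelope principle of optimization (Milgrom and Segal (2002)) suggests another way to do so. Take a deterministic grid
$$0<\lambda_1<\cdots<\lambda_m=\lambda_{\max},\qquad \lambda_1\le n^{-1},\qquad \lambda_j\le q\lambda_{j-1},\tag{2.2}$$
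with $q>1$ fixed. Write $\hat\eta^j=\hat\eta_{\lambda_j}$ and $\mathrm{pen}_j=\mathrm{pen}_{\lambda_j}$. Optimality of two neighboring fits gives
$$n\{\mathrm{pen}_{j-1}(\hat\eta^{j-1})-\mathrm{pen}_{j-1}(\hat\eta^j)\}\le\ell_n(\hat\eta^{j-1})-\ell_n(\hat\eta^j)\le d_j,\tag{2.3}$$
where $d_j=n\{\mathrm{pen}_j(\hat\eta^{j-1})-\mathrm{pen}_j(\hat\eta^j)\}$. We define the *path criterion*
$$\mathrm{IC}_P(\lambda_i)=2\sum_{j=2}^id_j+c_n|\mathcal S(\hat\eta^i)|,$$
and let $\hat\eta_P$ be a fit that minimizes it. Once the fits are available, no integration or E-step is needed.

On a fine grid, $\mathrm{IC}_P$ approximates the criterion based on $\ell_n$. To see this, let $\delta_j=\lambda_j-\lambda_{j-1}$, and let $\phi_j\ge0$ be $\partial_\lambda\mathrm{pen}_\lambda(\hat\eta^j)$ at $\lambda_j$. The gap between the bounds in (2.3) is at most $n\delta_j(\phi_{j-1}-\phi_j+L\delta_j)$, where $L=p(a+1)$ for SCAD and $L=0$ for ALASSO. The gaps therefore sum to at most $n(\phi_1+L\lambda_{\max})\max_j\delta_j$. Our results do not require a fine grid.

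## 3. Theoretical Results

We use the following conditions. The dimension is fixed, except in Proposition 1.

**(C1)** On an open set containing $\Theta$, the observed-data densities have common support, $l(\eta)$ is twice continuously differentiable, and the first two Bartlett identities hold. On $\Theta$, the first and second partial derivatives of $l$ are bounded in absolute value by a function $B(D_o)$ with $\sup_{\eta\in\Theta}E_\eta B^4<\infty$.

**(C2)** Every $\eta\in\Theta_0$ with $|\mathcal S(\eta)|\le s$ has $\mathcal S(\eta)=\mathcal S_T$.

**(C3)** One of the following holds.

(a) $\Theta_0=\{\eta^*\}$ and $I_o$ is nonsingular.

(b) The model is *analytic*: each point of $\Theta_0$ is the center of a complex polydisc on which $f(D_o|\eta)/f(D_o|\eta^*)$ almost surely extends holomorphically, with modulus at most some $A(D_o)\ge1$ satisfying $EA^4<\infty$.

**(C4)** $\Theta_0=\{\eta^*\}$, $\eta^*$ is interior to $\Theta$, and $I_T$ is nonsingular.

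**(C5)** For $\eta\in\Theta$ and $\eta'$ near $\eta^*$, the function $Q_i(\eta|\eta')$ and its first two derivatives in $\eta$ are jointly continuous and dominated by an integrable function. The function $EQ_i(\cdot|\eta^*)$ is uniquely maximized at $\eta^*$, where its Hessian $-I_c$ is negative definite.

Condition (C2) says only that the observed-data law determines $\mathcal S_T$ as its sparsest model.

Condition (C3)(b) can be checked on the complete data, or on any augmentation of them, because the observed likelihood ratio is a conditional expectation of the augmented one. For example, the likelihood ratio of a normal linear factor with bounded regressors is at most $C\exp(\epsilon y^2)$ in modulus on a small polydisc, with $\epsilon$ as small as we please.

Under (C1), (C3), and (C4), there are $k\ge1$ and $c>0$ such that
$$h(\eta)\ge c|\eta-\eta^*|^k,\qquad\eta\in\Theta.\tag{3.1}$$
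If $I_o$ is nonsingular, we take $k=1$. If it has rank $d-1$, we take the smallest such $k$, which is an integer at least 2 by Lemma 3, and call it the *order* of the singularity. Otherwise any valid $k$ may be used.

**Theorem 1.** *Assume (C1) and (C2). Let $\kappa_n=1$ if (C3) holds, and $\kappa_n=\log n$ otherwise. For SCAD there is a constant $\bar\lambda>0$ such that the following hold whenever $\lambda_n\le\bar\lambda$ and $n\lambda_n^2/\kappa_n\to\infty$.*

(i) *Sparsity: with probability tending to one, simultaneously for all $\lambda\in[\lambda_n,\bar\lambda]$, the maximizers of (2.1) are exactly the oracle estimates, and they have support $\mathcal S_T$.*

(ii) *Rate: $h^2(\hat\eta_{\lambda_n})=O_p(\kappa_n/n)$.*

(iii) *Asymptotic normality: suppose that $\eta^*$ is the only point of $\Theta_0$ with support $\mathcal S_T$, its free coordinates are interior, and $I_T$ is nonsingular. Then $n^{1/2}(\hat\eta_{\lambda_n}-\eta^*)\to N(0,J)$ in distribution.*

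*For ALASSO, assume (C1), (C3), and (C4).*

(iv) *If $n^{1/2}\lambda_n\to0$ and $n^{1/2+\gamma/(2k)}\lambda_n\to\infty$, then $\Pr\{\mathcal S(\hat\eta_{\lambda_n})=\mathcal S_T\}\to1$ and $\hat\eta_{\lambda_n}-\hat\eta^{\,o}=o_p(n^{-1/2})$.*

Under (C3)(a), Theorem 1 gives the conclusions of Theorem 1 of GIZ. Under (C3)(b), the same SCAD range, $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$, works however degenerate the model is. Parts (i) and (ii) even allow the nuisance parameters of the true model to be unidentified. Example 5 shows that $\log n$ cannot be replaced by a smaller order under (C1) and (C2) alone.

The argument also applies when $d$ is much larger than $n$. A separation condition in the spirit of Shen, Pan and Zhu (2012) then takes the place of an eigenvalue condition.

**Proposition 1.** *Let the model depend on $n$, with the intervals defining $\Theta$ and the moment in (C1) uniformly bounded. Let $\Theta_K$ consist of the points of $\Theta$ with at most $K$ nonzero coordinates, where $K\ge d-p+s$. Suppose that $n\lambda^2/\{K\log(nd)\}\to\infty$ and that*
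$$h^2(\eta)\ge(a+2)s\lambda^2\tag{3.2}$$
*for every $\eta\in\Theta_K$ such that either fewer than $s$ of the $|\beta_j|$ exceed $a\lambda$, or $|\mathcal S(\eta)|=s$ and $\mathcal S(\eta)\ne\mathcal S_T$. Then, with probability tending to one, the SCAD maximizers over $\Theta_K$ are exactly the oracle estimates.*

Singularity thus does little harm to the penalized estimate. Its effect on $\mathrm{IC}_Q$ is much greater.

**Theorem 2.** *Assume (C1) and (C3)–(C5), and let $c_n=o(n)$. The following hold for both SCAD and ALASSO.*

(a) *$\mathrm{IC}_Q$ is consistent if $c_n/n^{1-1/k}\to\infty$.*

(b) *This condition is also necessary if $I_o$ has rank at least $d-1$, or if $k=2$.*

(c) *If $I_o$ is singular, consistency requires $c_n/n^{1/2}\to\infty$, and $c_n=o(n^{1/2})$ gives $\limsup\Pr\{\mathcal S(\hat\eta_Q)=\mathcal S_T\}\le1/2$.*

(d) *If $I_o$ has rank $d-1$, $k$ is odd, and $c_n=o(n^{1-1/k})$, then $\Pr\{\mathcal S(\hat\eta_Q)=\mathcal S_T\}\to0$.*

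*In particular, the BIC-type $\mathrm{IC}_Q$ is consistent if and only if $I_o$ is nonsingular.*

The reason is that $\hat\eta_0$ can move a distance $n^{-1/(2k)}$ in a flat direction while changing $\ell_n$ by only $O_p(1)$. The $Q$-function measures this move with the complete-data information, and so values it at order $n^{1-1/k}$.

Consistent selection does not by itself make the selected estimate efficient. Let $b\in R^d$ have entries $\mathrm{sgn}(\beta_j^*)|\beta_j^*|^{-\gamma}$ for $j\in\mathcal S_T$ and zeros elsewhere, and put $w=Jb$.

**Theorem 3.** *Assume (C1), (C3)(a), (C4), and (C5), with $c_n\to\infty$ and $c_n=o(n)$. For ALASSO,*
$$n^{1/2}(\hat\eta_Q-\eta^*)\to Z-\sigma_QW_+w\quad\text{in distribution},\qquad \sigma_Q^2=\frac{w^TI_c(I_o^{-1}-J)I_cw}{(w^TI_cw)^2},$$
*where $Z\sim N(0,J)$ and $W\sim N(0,1)$ are independent and $W_+=\max(W,0)$. The limit is the oracle law if and only if the $\beta_{(2)}$ coordinates of $I_o^{-1}I_cw$ vanish.*

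The last condition holds with complete data, where $I_c=I_o$, but it fails in Example 4. There is no conflict with Theorem 1 of GIZ, since the selected penalty need not have the rate that an oracle theorem requires.

The path criterion removes both difficulties.

**Theorem 4.** *Let the grid satisfy (2.2), and let $c_n=o(n)$.*

(a) *For SCAD, assume (C1), (C2), and $c_n/\kappa_n\to\infty$. Then, with probability tending to one, $\hat\eta_P$ is an oracle estimate and has support $\mathcal S_T$.*

(b) *For ALASSO, assume (C1), (C3), (C4), and $c_n\to\infty$. Then $\Pr\{\mathcal S(\hat\eta_P)=\mathcal S_T\}\to1$ and $\hat\eta_P-\hat\eta^{\,o}=o_p(n^{-1/2})$.*

Hence SCAD tuned by $\mathrm{IC}_P$ with $c_n=\log n$ has the oracle property in every analytic model satisfying (C1) and (C2).

## 4. Examples

Throughout, $\eta^*$ is interior, $\sigma$ is bounded away from zero, and the errors are independent standard normal variables, independent of the regressors.

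In Examples 1–4, the log-densities and their derivatives have polynomial envelopes, and the complete-data model consists of full-rank normal or probit regressions. This gives (C1) and (C5). Given the bounded variables, the data are a function of a normal vector, which gives (C3)(b).

### 4.1. Example 1: random effects

Let a response vector satisfy $y=X\theta+\sum_j\omega_jz_jv_j+\sigma\epsilon$, where the $z_j$ are independent, unobserved standard normal variables. Suppose that $X$ is bounded, $E(X^TX)$ is nonsingular, and the fixed vectors $v_j$ make the identity and the matrices $v_jv_j^T$ linearly independent. Penalize $\beta=(\theta,\omega)$, and let $\theta^*\ne0$ and $\omega^*=0$.

The observed model is a regular normal model in $(\theta,\sigma,\omega_1^2,\omega_2^2,\ldots)$. Thus (C4) holds, $I_o$ is singular, and $k=2$. Among charges $c_n=o(n)$, $\mathrm{IC}_Q$ is consistent exactly when $c_n/n^{1/2}\to\infty$. The BIC-type criterion selects a wrong model at least half of the time in the limit.

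### 4.2. Example 2: nonignorable missingness

Let $x$ be a random sign and $y=\theta_0+\theta_1x+\sigma\epsilon$. The response is observed ($r=1$) with probability $\Phi(\xi_0+\xi_1x+\xi_2y)$. Penalize $(\theta_1,\xi_1,\xi_2)$, and take $\theta^*=(0,1)$, $\sigma^*=1$, and $\xi^*=0$.

An equivalent parameter must make $\log\Phi(\xi_0+\xi_1x+\xi_2y)$ a polynomial of degree at most two in $y$. This forces $\xi_2=0$, and then $\eta=\eta^*$.

With $\epsilon=y-x$, the six scores span the five-dimensional space generated by $r\epsilon$, $r\epsilon x$, $r(\epsilon^2-1)$, $r-1/2$, and $(r-1/2)x$. The scores other than that for $\xi_2$ are linearly independent. Hence (C4) holds and $I_o$ has rank $d-1$.

To find $k$, put $\theta_1=1$ and $\xi_2=-\xi_1=t$, so that the probit index is $\xi_0+t\epsilon$. By the implicit function theorem, analytic choices of $(\theta_0,\sigma,\xi_0)$ cancel the terms of degree at most two in the expansion of $\log\Phi(\xi_0+t\epsilon)$. The likelihood ratio is then
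$$1+t^3(\log\Phi)'''(0)\,r\epsilon^3/6+O(t^4),\qquad(\log\Phi)'''(0)=(2/\pi)^{1/2}(4/\pi-1)\ne0.$$
Lemma 3(i) gives $k=3$, in line with Lee and Chesher (1986).

Among charges $c_n=o(n)$, $\mathrm{IC}_Q$ is therefore consistent exactly when $c_n/n^{2/3}\to\infty$. The BIC-type criterion selects the true model with probability tending to zero.

### 4.3. Example 3: a latent covariate

Let $y=\beta_1x+\beta_2z+\sigma\epsilon$ with $\eta^*=(1,0,1)$. Here $x$ is a random sign, and $z$ is independent of $x$ and unobserved, with a known bounded law of mean zero and variance one.

Let $k\ge3$ be the first order at which the moments of $z$ differ from the standard normal moments. The $k$th cumulant of $y$ given $x$ vanishes only if $\beta_2=0$, so (C4) holds. The rank of $I_o$ is 2.

Along the curve $(1,t,(1-t^2)^{1/2})$, Mehler's formula gives the likelihood ratio $\sum_jt^jE\{H_j(z)\}H_j(y-x)/j!$, where the $H_j$ are the Hermite polynomials. By Lemma 3(i), the singularity has order $k$.

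Gaussian quadrature laws for $z$ make $k$ arbitrarily large. Thus no charge $n^\delta$ with $\delta<1$ makes $\mathrm{IC}_Q$ consistent in all models covered by Theorem 2, although $n/\log n$ does.

If instead $z$ is standard normal, $\Theta_0$ contains an arc of the circle $\beta_2^2+\sigma^2=1$. The full model is not identifiable, but Theorem 1(i)–(iii) and Theorem 4(a) apply with $\kappa_n=1$.

### 4.4. Example 4: loss of efficiency

Let $y=\beta_1x_1+\beta_2x_2+\epsilon$, where $x_1$ and $x_2$ are independent random signs and $\beta^*=(1,0)$. Let $y$ be observed with probability $1/2+x_1x_2/4$. Then $I_c$ is the identity, and $I_o$ has diagonal entries $1/2$ and off-diagonal entries $1/4$.

By Theorem 3, the $\mathrm{IC}_Q$-tuned ALASSO satisfies
$$n^{1/2}(\hat\beta_1-1)\to N(0,2)-(2/3)^{1/2}W_+.$$
The limit is biased and has second moment $7/3$, against 2 for the oracle.

### 4.5. Example 5: the logarithm in Theorem 1

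Let $r_j$ be the Rademacher functions on $[0,1]$. Let $\psi\ge0$ be smooth and supported in $(0,1)$, with maximum $1/2$. Observe $y\sim N(\beta_1,1)$ and an independent $x$ with density
$$1+\sum_{j\ge1}j^{-6}\psi\{j(j+1)\beta_2-j\}\,r_j(x),$$
and take $\beta^*=(1,0)$. The summands have disjoint supports in $\beta_2$ and second derivatives of order $j^{-2}$, so (C1) and (C2) hold.

Put $\theta_n=\{\log n/(13n)\}^{1/2}$. The sample means of the $r_j$ are independent. By the binomial moderate deviation estimate, each exceeds $\theta_n$ with probability $n^{-1/26+o(1)}$. With probability tending to one, some $j\le n^{1/13}$ does so.

For large $n$, the coefficient of this $r_j$ can be made equal to $\theta_n$. Doing so raises $\ell_n$ by at least $n\theta_n^2/2=(\log n)/26$. Hence SCAD overfits with probability tending to one if $(a+1)n\lambda^2<(\log n)/13$.

## 5. Discussion

For SCAD, recovery of the oracle estimate rests on uniqueness of the sparsest model, and curvature of the full likelihood is not needed. In contrast, $\mathrm{IC}_Q$ inherits the rate of the full-model estimate at which its $Q$-function is evaluated. The path criterion avoids this dependence and still requires no evaluation of the observed-data likelihood.

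Our results concern global maximizers, which an EM algorithm need not find. They also assume identically distributed subjects, a correct model, and the fourth moments in (C1). Analyticity can fail for logistic links with unbounded regressors. For singular models of that kind, only the results that do not use (C3) are available.

When the rank of $I_o$ is deficient by two or more and $k>2$, Theorem 2 places the threshold between $n^{1/2}$ and $n^{1-1/k}$ without identifying it. That case, and penalty selection in singular models of growing dimension, remain open here.

## Appendix: Proofs

Let $\mathbb G_n$ be the empirical process and $\|\cdot\|$ the $L^2$ norm under $\eta^*$. Positive constants $c$ and $C$ may change from line to line. Put $X_\eta=f(D_o|\eta)/f(D_o|\eta^*)-1$ and
$$M_n=\sup_\eta\{\ell_n(\eta)-\ell_n(\eta^*)+nh^2(\eta)/2\},\qquad\Gamma_n=\max_j\sup_\eta|\mathbb G_n\partial_jl(\eta)|.$$

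We use three standard facts.

* A class of square-integrable functions indexed by a bounded Euclidean set, and Lipschitz in the index with a square-integrable constant, is Donsker (van der Vaart (1998, Example 19.7)). Thus $\Gamma_n=O_p(1)$.
* The ring $\mathcal O$ of holomorphic germs at a point is a Noetherian local ring (Gunning and Rossi (1965, Chap. II)). If $\mathfrak m$ is its maximal ideal, Krull's intersection theorem gives $\mathcal I=\bigcap_N(\mathcal I+\mathfrak m^N)$ for every ideal $\mathcal I$.
* A nonnegative real analytic function with an isolated zero is locally at least a constant times a power of the distance to that zero. This is the Łojasiewicz inequality (Bierstone and Milman (1988)).

Integrating $\nabla f^{1/2}$ along a segment gives the first bound below. Applying the Cauchy–Schwarz inequality to $E\partial_jl(\eta)=(E-E_\eta)\partial_jl(\eta)$ gives the second:
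$$|h(\eta)-h(\eta')|\le C|\eta-\eta'|_1,\qquad|\partial_j\ell_n(\eta)|\le n^{1/2}\Gamma_n+Cnh(\eta).\tag{A.1}$$

Under (C3)(a), Fatou's lemma and compactness give (3.1) with $k=1$. Under (C4), the same argument applies on $\{\beta_{(2)}=0\}$, and (A.1) then gives
$$|\eta-\eta^*|\le C\{h(\eta)+|\beta_{(2)}|_1\},\qquad\eta\in\Theta.\tag{A.2}$$

### A.1. The likelihood ratio

The idea of controlling a singular likelihood through finitely many generators of an ideal is taken from Watanabe (2009). The following version needs no resolution of singularities.

**Lemma 1.** *Assume (C1) and (C3)(b). Each $\eta_0\in\Theta_0$ has a convex neighborhood in $\Theta$ on which $X_\eta$ is a finite sum*
$$X_\eta=\sum_jg_j(\eta)F_j(D_o,\eta).$$
*Here the $g_j$ are nonrandom, $|g_j|\le h$, $EF_j=0$, and $|F_j|+|\nabla F_j|\le CA$. In particular, $h(\eta)\le\|X_\eta\|\le Ch(\eta)$ there.*

**Proof.** Let $U$ be the polydisc in (C3)(b). For an observed-data event $G$, the function $g_G(\eta)=E(X_\eta1_G)$ is bounded and holomorphic on $U$. For $\eta\in\Theta\cap U$ it is a difference of probabilities, so $|g_G|\le h$. The ideal $\mathcal I$ generated by all these germs at $\eta_0$ is generated by finitely many of them, say $g_1,\ldots,g_r$.

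We first show that the random germ $X$ lies in $\mathcal I$. Let $\varphi$ be a linear functional on the finite-dimensional space $\mathcal O/\mathfrak m^N$ that annihilates $\mathcal I$. By Cauchy's formula, $\varphi(X)$ is integrable and $E\{\varphi(X)1_G\}=\varphi(g_G)=0$ for every $G$. Thus $\varphi(X)=0$ almost surely. It follows that $X\in\mathcal I+\mathfrak m^N$ for all $N$, and hence $X\in\mathcal I$, almost surely.

Next we divide by the generators with a uniform bound. Let $\mathcal H(U)$ be the Hilbert space of square-integrable holomorphic functions on $U$. Let $\mathcal E$ be the subspace of functions whose germs lie in $\mathcal I$. It is closed, by Krull's theorem and the continuity of Taylor coefficients.

For polydiscs $U_m$ shrinking to $\eta_0$, consider the Hilbert spaces
$$\mathcal E_m=\Big\{(F,F_1,\ldots,F_r)\in\mathcal E\times\mathcal H(U_m)^r:F=\sum_jg_jF_j\text{ on }U_m\Big\}.$$
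Their projections onto the first coordinate cover $\mathcal E$. By the Baire and open mapping theorems, one projection is onto, and it has a bounded linear right inverse.

Apply this inverse to $X$, whose norm in $\mathcal H(U)$ is at most $CA$. We obtain measurable $F_j$, and Cauchy's estimates bound them and their gradients by $CA$ on a smaller polydisc. For real $\eta$, take real parts. Since $EX_\eta=0$, we may also subtract $EF_j$ from each $F_j$.

Finally, $h\le\|X\|$ follows from $|(1+X)^{1/2}-1|\le|X|$. ∎

**Lemma 2.** *Under (C1), $M_n=O_p(\log n)$. Under (C1) and (C3), $M_n=O_p(1)$.*

**Proof.** For fixed $\eta$, we have $E\exp[\{\ell_n(\eta)-\ell_n(\eta^*)\}/2]=\{1-h^2(\eta)/2\}^n$. Markov's inequality gives the classical bound
$$\Pr\{\ell_n(\eta)-\ell_n(\eta^*)+nh^2(\eta)\ge2x\}\le e^{-x}.$$
Take a union bound over an $L_1$ net of mesh $1/n$ with $O(n^d)$ points. Moving to the nearest net point changes $\ell_n$ by at most $n^{-1}\sum_iB(D_{o,i})$, and changes $nh^2$ by at most $C$. This proves the first claim.

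The Kullback–Leibler divergence is at least $h^2$, so
$$\ell_n(\eta)-\ell_n(\eta^*)\le n^{1/2}\Gamma_n|\eta-\eta^*|_1-nh^2(\eta).$$
On any set where $|\eta-\eta^*|_1\le Ch(\eta)$, it follows that, uniformly,
$$\ell_n(\eta)-\ell_n(\eta^*)\le O_p(1)\,n^{1/2}h(\eta)-nh^2(\eta).\tag{A.3}$$
This covers all of $\Theta$ under (C3)(a). Under (C3)(b), it covers the complement of any open neighborhood of $\Theta_0$.

On a neighborhood from Lemma 1, put
$$R_\eta=(1+X_\eta)^{1/2}-1=\sum_jg_j(\eta)\Psi_j(\eta),\qquad\Psi_j=\frac{F_j}{1+(1+X_\eta)^{1/2}}.$$
We have $|\Psi_j|+|\nabla\Psi_j|\le CA(1+B)$, which is square integrable. Thus $|\mathbb G_nR_\eta|\le O_p(1)h(\eta)$ uniformly. Since $ER_\eta=-h^2(\eta)/2$ and $\log(1+R)\le R$,
$$\ell_n(\eta)-\ell_n(\eta^*)\le2n^{1/2}\mathbb G_nR_\eta-nh^2(\eta).$$
This is again (A.3). Finitely many such neighborhoods cover $\Theta_0$, so (A.3) holds on $\Theta$. Completing the square gives $M_n=O_p(1)$. ∎

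### A.2. Proofs of Theorem 1 and Proposition 1

**A deterministic step for SCAD.** Suppose that the separation condition (3.2) holds on the parameter set, and that $n\lambda^2>C_1(M_n+\Gamma_n^2)$ for a sufficiently large constant $C_1\ge2$. We show that the SCAD maximizers are exactly the oracle estimates.

Put $\bar p=(a+1)\lambda^2/2$, and let $\hat\eta$ be a maximizer. Comparison with $\eta^*$ gives
$$h^2(\hat\eta)/2+\mathrm{pen}_\lambda(\hat\eta)-s\bar p\le M_n/n.\tag{A.4}$$
Dropping the penalty shows that $h^2(\hat\eta)<(a+2)s\lambda^2$. By (3.2), there is a set $S$ of $s$ indices with $|\hat\beta_j|>a\lambda$.

These indices contribute exactly $s\bar p$ to the penalty. Therefore (A.4) improves to
$$h^2(\hat\eta)/2+\sum_{j\notin S}p_\lambda(|\hat\beta_j|)\le M_n/n<\lambda^2.$$
Every coefficient outside $S$ is thus in the linear part of the penalty, and
$$t:=\sum_{j\notin S}|\hat\beta_j|\le M_n/(n\lambda)\le(M_n/n)^{1/2}.$$

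Shrink these coefficients to zero along a segment. By (A.1), on this segment $h\le C(M_n/n)^{1/2}$ and
$$|\partial_j\ell_n|\le n^{1/2}\Gamma_n+C(nM_n)^{1/2}<n\lambda.$$
If $t>0$, the move saves $n\lambda t$ in penalty and loses less than that in likelihood, which is impossible. Hence $t=0$, and (3.2) forces $S=\mathcal S_T$.

Every oracle estimate has $h^2\le2M_n/n$, so by (3.2) its penalty is also $s\bar p$. The two sets of maximizers therefore coincide.

**Theorem 1(i)–(iii).** By (C2), the $s$th largest $|\beta_j|$ is at least some $2\delta_0>0$ on the compact set $\Theta_0$. Let $\mathcal B$ consist of the parameters for which it is at most $\delta_0$, together with those whose support is contained in some $S\ne\mathcal S_T$ of size $s$. This set is compact and misses $\Theta_0$, so
$$\inf_{\mathcal B}h>0.\tag{A.5}$$
Thus (3.2) holds on $\Theta$ for all $\lambda$ up to some $\bar\lambda>0$. Lemma 2 and the deterministic step give (i) and (ii).

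Under the assumptions of (iii), $h(\hat\eta^{\,o})\to0$ implies $\hat\eta^{\,o}\to\eta^*$ in probability. Expand the score equations for the free coordinates and apply the uniform law of large numbers to the Hessian. This gives
$$n^{1/2}(\hat\eta^{\,o}-\eta^*)=J\mathbb G_nu+o_p(1),\tag{A.6}$$
which proves (iii).

**Theorem 1(iv).** By Lemma 2 and (3.1), $\hat\eta_0-\eta^*=O_p(n^{-1/(2k)})$. The weights on $\mathcal S_T$ converge to finite limits. The other weights are at least $1/\zeta_n$, where $\zeta_n=|\hat\beta_{0(2)}|_\infty^\gamma=O_p(n^{-\gamma/(2k)})$.

Let $\hat\eta$ be a maximizer at any $\lambda\ge\lambda_n$, and put $t=|\hat\beta_{(2)}|_1$ and $h=h(\hat\eta)$. If $\zeta_n=0$, then $t=0$ by definition. Otherwise, comparison with $\eta^*$ and (A.2) give, with probability tending to one,
$$h^2/2+\lambda t/\zeta_n\le M_n/n+C\lambda(h+t).$$
Since $\zeta_n=o_p(1)$, this implies $h^2/4+\lambda t/(2\zeta_n)\le M_n/n+C\lambda^2$. Since also $\zeta_n=o_p(n^{1/2}\lambda_n)$, we obtain $h+t=O_p(n^{-1/2}+\lambda)$ uniformly.

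By (A.1), setting $\hat\beta_{(2)}$ to zero loses at most $t\,O_p(n^{1/2}+n\lambda)$ in likelihood. It saves at least $n\lambda t/\zeta_n$ in penalty, which is of larger order. Hence $t=0$ for all $\lambda\ge\lambda_n$, with probability tending to one.

Comparison with $\eta^*$ also gives $h^2(\hat\eta_\lambda)=O_p(n^{-1}+\lambda)$ for all $\lambda\ge0$. The maximizers are thus uniformly consistent over $\lambda\le\lambda_n'$, for any $\lambda_n'\to0$, and their supports contain $\mathcal S_T$.

For any consistent maximizer with support $\mathcal S_T$, the free coordinates of $\nabla\ell_n(\hat\eta_\lambda)$ equal those of $n\lambda\{b+o_p(1)\}$. Subtracting the oracle score equations yields
$$\hat\eta_\lambda=\hat\eta^{\,o}-\lambda\{w+o_p(1)\},\tag{A.7}$$
uniformly over such maximizers in shrinking neighborhoods of $\eta^*$. This proves (iv). ∎

**Proposition 1.** Define $M_n$ and $\Gamma_n$ over $\Theta_K$. This set has an $L_1$ net of mesh $1/n$ with log-cardinality $O\{K\log(nd)\}$. The first part of the proof of Lemma 2 gives $M_n=O_p\{K\log(nd)\}$.

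Symmetrization and Hoeffding's maximal inequality bound the expected maximum of $|\mathbb G_n\partial_jl|$, over $j$ and the net, by $C\{K\log(nd)EB^2\}^{1/2}$. Passing from the net to $\Theta_K$ adds $O_p(n^{-1/2})$. Hence $\Gamma_n^2=O_p\{K\log(nd)\}$.

The set $\Theta_K$ contains the true submodel and is closed under shrinking coefficients. The deterministic step therefore applies. ∎

### A.3. The full-model estimate

When $I_o$ has rank $d-1$, the rate in the next lemma is that of Rotnitzky, Cox, Bottai and Robins (2000). We give a proof that also yields a lower bound for arbitrary rank.

**Lemma 3.** *Assume (C1), (C3)(b), and (C4). Then (3.1) holds for some $k$. Suppose further that $I_o$ is singular.*

(i) *If $I_o$ has rank $d-1$, the smallest $k$ in (3.1) is an integer at least 2. It equals $j\ge2$ if some analytic curve with $\eta(0)=\eta^*$ and $\eta'(0)\ne0$ satisfies $X_{\eta(t)}=t^je+O(t^{j+1})$ in $L^2$, with $e$ outside the span of the scores.*

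(ii) *Put $k'=k$ if the rank is $d-1$, and $k'=2$ otherwise. Then $n^{1/2}|\hat\eta_0-\eta^*|^{k'}\ge Y_n-o_p(1)$, where $Y_n$ converges in distribution to an unbounded variable $Y\ge0$ with $\Pr(Y>0)\ge1/2$. If the rank is $d-1$ and $k$ is odd, then $\Pr(Y>0)=1$.*

**Proof.** By Cauchy's estimates, $\eta\mapsto X_\eta$ is analytic into $L^2$ near $\eta^*$, with derivative $u$ at $\eta^*$. The Łojasiewicz inequality for $\|X_\eta\|^2$, Lemma 1, and compactness give (3.1).

*Local coordinates.* Write $\eta-\eta^*=v_1+v_2$, with $v_1$ in the range of $I_o$ and $v_2$ in its kernel. Let $\Pi$ be the $L^2$ projection onto the span of the scores, and let $\Pi^\perp$ be its complement.

The map $v_1\mapsto v_1^Tu$ is an isomorphism onto that span. The implicit function theorem therefore gives an analytic $\chi(v_2)=O(|v_2|^2)$ such that
$$G(v_2):=X_{\eta^*+\chi(v_2)+v_2}$$
satisfies $\Pi G=0$. The derivative of $\Pi^\perp X$ vanishes at $\eta^*$. Hence $\|G(v_2)\|\le C|v_2|^2$ and, near $\eta^*$,
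$$|v_1-\chi(v_2)|\le C\|\Pi X_\eta\|,\qquad\|\Pi^\perp X_\eta-G(v_2)\|\le C|\eta-\eta^*|\,\|\Pi X_\eta\|.\tag{A.8}$$

Fix a unit vector $v_0$ in the kernel. By identifiability, $G(tv_0)$ is not identically zero. Thus
$$G(tv_0)=t^{k_0}e_0+O(t^{k_0+1}),$$
with an integer $k_0\ge2$, $e_0\ne0$, and $\Pi e_0=0$.

*Part (i).* Here $\|G(v_2)\|\asymp|v_2|^{k_0}$. By (A.8), $|\eta-\eta^*|^{k_0}\le C\|X_\eta\|$, and this order is attained on the curve $v_1=\chi(v_2)$. Hence $k=k_0$.

For a curve as in the statement, $\eta'(0)$ lies in the kernel, so $|v_2(t)|\asymp|t|$. By (A.8), $\|G(v_2(t))\|\asymp|t|^j$, and so $j=k_0$.

*Part (ii).* Apply Lemma 1 at $\eta^*$, and let $\mathcal V$ be the finite-dimensional span of the $F_j(\cdot,\eta^*)$. Define $Z_n\in\mathcal V$ by $\langle Z_n,x\rangle=\mathbb G_nx$ for $x\in\mathcal V$. It converges in distribution to a standard normal vector in $\mathcal V$.

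For fixed $M$, the sets $\{h\le Mn^{-1/2}\}$ shrink to $\eta^*$. Uniformly on them, $n^{1/2}X_\eta$ differs from $n^{1/2}\sum_jg_j(\eta)F_j(\cdot,\eta^*)\in\mathcal V$ by a remainder bounded by $o(1)A$. By asymptotic equicontinuity, $\mathbb G_n$ of this remainder is $o_p(1)$. Also,
$$\max_i|X_\eta(D_{o,i})|\le Cn^{-1/2}\max_iA(D_{o,i})=o_p(1).$$
Expanding $\log(1+X)$ and using the law of large numbers gives, uniformly on these sets,
$$\ell_n(\eta)-\ell_n(\eta^*)=\langle Z_n,n^{1/2}X_\eta\rangle-n\|X_\eta\|^2/2+o_p(1).\tag{A.9}$$

Take $\eta=\eta^*+\chi(tv_0)+tv_0+n^{-1/2}v$ with $t^{k_0}=\tau n^{-1/2}$. Then $n^{1/2}X_\eta\to\tau e_0+v^Tu$, uniformly for bounded $v$ and bounded $\tau\ge0$. In particular, $e_0$ and the scores lie in $\mathcal V$.

Put $W_n=\langle Z_n,e_0\rangle/\|e_0\|$. Optimizing (A.9) over these points gives
$$\ell_n(\hat\eta_0)-\ell_n(\eta^*)\ge\|\Pi Z_n\|^2/2+(W_n)_+^2/2-o_p(1).$$
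If $k_0$ is odd, $\tau$ may have either sign, and $(W_n)_+$ may be replaced by $|W_n|$.

In the other direction, Lemma 2 shows that (A.9) applies at $\hat\eta_0$. Using (A.8) and $\|G(v_2)\|\le C|v_2|^{k'}$, we get
$$\ell_n(\hat\eta_0)-\ell_n(\eta^*)\le\|\Pi Z_n\|^2/2+C\|Z_n\|\,n^{1/2}|\hat\eta_0-\eta^*|^{k'}+o_p(1).$$
The claim follows with $Y_n=c(W_n)_+^2/\|Z_n\|$, or with $Y_n=cW_n^2/\|Z_n\|$ in the odd case. ∎

### A.4. Proofs of Theorems 2 and 3

Put $D(\eta)=2\{Q(\hat\eta_0|\hat\eta_0)-Q(\eta|\hat\eta_0)\}$. The EM inequality gives $D(\eta)\ge2\{\ell_n(\hat\eta_0)-\ell_n(\eta)\}\ge0$. Thus $\nabla D(\hat\eta_0)=0$ once $\hat\eta_0$ is interior.

By (C5) and consistency of $\hat\eta_0$, the function $n^{-1}Q(\cdot|\hat\eta_0)$ and its first two derivatives converge uniformly in probability to those of $EQ_i(\cdot|\eta^*)$. Hence, with probability tending to one,
$$cn|\eta-\hat\eta_0|^2\le D(\eta)\le Cn|\eta-\hat\eta_0|^2,\qquad\eta\in\Theta.\tag{A.10}$$
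Uniformly on shrinking neighborhoods of $\eta^*$,
$$D(\eta)=n(\eta-\hat\eta_0)^TI_c(\eta-\hat\eta_0)\{1+o_p(1)\}.\tag{A.11}$$

**Theorem 2.** For (a), Theorem 1 supplies a root-$n$ consistent point of the path whose support is $\mathcal S_T$ with probability tending to one. At that point $D=O_p(n^{1-1/k})=o_p(c_n)$. Therefore
$$D(\hat\eta_Q)+c_n\{|\mathcal S(\hat\eta_Q)|-s\}\le o_p(c_n).$$
This gives $|\mathcal S(\hat\eta_Q)|\le s$ with probability tending to one. It also gives $D(\hat\eta_Q)=o_p(n)$, so $\hat\eta_Q$ is consistent and its support contains $\mathcal S_T$. This proves (a).

For the other parts, note that $\hat\eta_0$ is itself a candidate. By (A.10), it has a strictly smaller criterion value than every point with support $\mathcal S_T$ whenever
$$cn|\hat\beta_{0(2)}|^2>pc_n.\tag{A.12}$$

If $I_o$ is nonsingular, $n^{1/2}\hat\beta_{0(2)}$ has a nondegenerate normal limit. The probability of (A.12) then has a positive lower limit along any subsequence on which $c_n$ is bounded.

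If $I_o$ is singular, then $k'\ge2$. From (A.2), $h(\hat\eta_0)=O_p(n^{-1/2})$, and Lemma 3,
$$n^{1/(2k')}|\hat\beta_{0(2)}|\ge cY_n^{1/k'}-o_p(1).$$
Since $Y$ is unbounded, the probability of (A.12) has a positive lower limit along any subsequence on which $c_n/n^{1-1/k'}$ is bounded. If this ratio tends to zero, the lower limit is at least $\Pr(Y>0)$. These statements give (b), (c), and (d). ∎

**Theorem 3.** Put $\delta=\hat\eta^{\,o}-\hat\eta_0$ and
$$\lambda^\circ=\frac{(w^TI_c\delta)_+}{w^TI_cw},\qquad\lambda'=\max\{\lambda^\circ,\ n^{-1/2}/\log n\}.$$
Both $\delta$ and $\lambda'$ are $O_p(n^{-1/2})$. By Theorem 2 and the proof of Theorem 1(iv), both $\hat\eta_Q$ and $\hat\eta_{\lambda'}$ have support $\mathcal S_T$ with probability tending to one.

On that event, $D(\hat\eta_Q)\le D(\hat\eta_{\lambda'})=O_p(1)$, so $\hat\eta_Q$ is root-$n$ consistent. Thus (A.7) applies to it. Since $w\ne0$, its penalty value $\hat\lambda$ is $O_p(n^{-1/2})$.

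Let $H(\lambda)=(\delta-\lambda w)^TI_c(\delta-\lambda w)$, which is minimized over $[0,\infty)$ at $\lambda^\circ$. By (A.7) and (A.11),
$$(\hat\lambda-\lambda^\circ)^2\,w^TI_cw\le H(\hat\lambda)-H(\lambda^\circ)\le o_p(n^{-1}).$$
Hence $\hat\eta_Q=\hat\eta^{\,o}-\lambda^\circ w+o_p(n^{-1/2})$.

By (A.6) and its analogue for the full model, $n^{1/2}\delta=(J-I_o^{-1})\mathbb G_nu+o_p(1)$. Since $JI_oJ=J$, its limit has covariance $I_o^{-1}-J$ and is independent of the limit of $J\mathbb G_nu$. This gives the stated law.

If $\sigma_Q>0$, the limit has nonzero mean and is not the oracle law. Finally, $I_o^{-1}-J$ is nonnegative definite, and $(I_o^{-1}-J)x=0$ exactly when the $\beta_{(2)}$ coordinates of $I_o^{-1}x$ vanish. Take $x=I_cw$. ∎

### A.5. Proof of Theorem 4

For SCAD, choose $\mu_n$ with $n\mu_n^2/\kappa_n\to\infty$ and $n\mu_n^2=o(c_n)$. For ALASSO, take $\mu_n=n^{-1/2}/\log n$. By (2.2), some grid value $\lambda_{i_0}$ lies in $[\mu_n,q\mu_n]$.

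All statements below hold with probability tending to one. By Theorem 1 and (A.7), $\hat\eta^{i_0}$ has support $\mathcal S_T$ and
$$\ell_n(\hat\eta^{i_0})=\ell_n(\hat\eta^{\,o})-o_p(1)\ge\ell_n(\eta^*)-o_p(1).$$
For SCAD, $\hat\eta^{i_0}$ is exactly an oracle estimate. Let $i$ be the selected index.

*Case $i\ge i_0$.* The upper bound in (2.3) gives
$$2\{\ell_n(\hat\eta^{i_0})-\ell_n(\hat\eta^i)\}+c_n\{|\mathcal S(\hat\eta^i)|-s\}\le0.\tag{A.13}$$
By the definition of $M_n$,
$$nh^2(\hat\eta^i)+c_n\{|\mathcal S(\hat\eta^i)|-s\}\le2M_n+o_p(1)=o_p(c_n).$$
Thus $|\mathcal S(\hat\eta^i)|\le s$ and $h(\hat\eta^i)=o_p(1)$. By (A.5), the support is $\mathcal S_T$.

Now (A.13) gives $\ell_n(\hat\eta^i)\ge\ell_n(\hat\eta^{i_0})$. For SCAD, $\hat\eta^i$ is therefore an oracle estimate. For ALASSO, it is consistent and comes within $o_p(1)$ of maximizing $\ell_n$ in the true model. A quadratic expansion then gives $\hat\eta^i-\hat\eta^{\,o}=o_p(n^{-1/2})$.

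*Case $i<i_0$.* For SCAD, summation by parts gives
$$\frac1n\sum_{j=i+1}^{i_0}d_j=\mathrm{pen}_i(\hat\eta^i)-\mathrm{pen}_{i_0}(\hat\eta^{i_0})+\sum_{j=i+1}^{i_0}(\mathrm{pen}_j-\mathrm{pen}_{j-1})(\hat\eta^{j-1}).$$
Since $\partial_\lambda p_\lambda\le(a+1)\lambda$, the right side is at most $p(a+1)\lambda_{i_0}^2/2$.

For ALASSO, the upper bound in (2.3) is $\lambda_j/\lambda_{j-1}>1$ times the lower bound, so both are nonnegative. Hence
$$\sum_{j=i+1}^{i_0}d_j\le q\{\ell_n(\hat\eta^i)-\ell_n(\hat\eta^{i_0})\}\le qM_n+o_p(1).$$

For both penalties, $\sum_{j=i+1}^{i_0}d_j\le o_p(c_n)$, so $|\mathcal S(\hat\eta^i)|\le s$. Since $\lambda_i\le\lambda_{i_0}\to0$, comparison with $\eta^*$ gives $h(\hat\eta^i)=o_p(1)$. By (A.5), the support is $\mathcal S_T$ and the nonzero coefficients exceed $\delta_0$ in absolute value.

For SCAD, $\hat\eta^i$ then has the same penalty at $\lambda_i$ as an oracle estimate, so it is one. For ALASSO, (A.7) gives $\hat\eta^i-\hat\eta^{\,o}=O_p(\mu_n)=o_p(n^{-1/2})$. ∎

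## References

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. Inst. Hautes Études Sci.* **67**, 5-42.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Garcia, R. I., Ibrahim, J. G. and Zhu, H. (2010). Variable selection for regression models with missing data. *Statist. Sinica* **20**, 149-165.

Gunning, R. C. and Rossi, H. (1965). *Analytic Functions of Several Complex Variables*. Prentice-Hall, Englewood Cliffs.

Ibrahim, J. G., Zhu, H., Garcia, R. I. and Guo, R. (2011). Fixed and random effects selection in mixed effects models. *Biometrics* **67**, 495-503.

Ibrahim, J. G., Zhu, H. and Tang, N. (2008). Model selection criteria for missing-data problems using the EM algorithm. *J. Amer. Statist. Assoc.* **103**, 1648-1658.

Jin, F. and Lee, L.-F. (2018). Lasso maximum likelihood estimation of parametric models with singular information matrices. *Econometrics* **6**, article 8.

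Lee, L.-F. and Chesher, A. (1986). Specification testing when score test statistics are identically zero. *J. Econometrics* **31**, 121-149.

Liu, X. and Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.* **31**, 807-832.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* **45**, 2455-2482.

Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica* **70**, 583-601.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* **6**, 243-284.

Shen, X., Pan, W. and Zhu, Y. (2012). Likelihood-based selection and sharp parameter estimation. *J. Amer. Statist. Assoc.* **107**, 223-232.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

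Wang, L., Kim, Y. and Li, R. (2013). Calibrating nonconvex penalized regression in ultra-high dimension. *Ann. Statist.* **41**, 2505-2536.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, Cambridge.

Yi, X. and Caramanis, C. (2015). Regularized EM algorithms: a unified framework and statistical guarantees. arXiv:1511.08551.

Yoshida, J. and Yoshida, N. (2024). Penalized estimation for non-identifiable models. *Ann. Inst. Statist. Math.* **76**.

Zhao, J., Yang, Y. and Ning, Y. (2018). Penalized pairwise pseudo likelihood for variable selection with nonignorable missing data. *Statist. Sinica* **28**, 2125-2148.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.
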